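# Gaussian-optimal safe controllers for linear systems with convex constraints are distributionally robust, uniformly in dimension and horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon, joint-in-time safety of discrete-time linear systems with full state feedback and convex state and input constraints. Let $\alpha$ be the smallest exit probability that any controller achieves under independent Gaussian noise. We prove that the dynamic programming feedback attaining $\alpha$ has exit probability at most $3\alpha$ under every disturbance whose conditional laws are dominated by that Gaussian in the convex order. The laws may be unknown and chosen adversarially. The factor depends neither on the dimension nor on the horizon, and no controller can guarantee a factor below $e$. Consequently, minimax safety over conditionally sub-Gaussian disturbances reduces to a single Gaussian problem, up to a universal constant in the noise level. If $\alpha<1/2$, the same feedback is also safe against every disturbance sequence of energy below $\Phi^{-1}(1-\alpha)^2$, where $\Phi$ is the normal distribution function. The certificate is a concave barrier function that is exact under Gaussian noise. Its robustness follows from a comparison inequality that can be iterated over time without loss. Extensions cover safety filters, ambiguous means and covariances, convex co-design of non-quadratic barriers, and affine controllers, for which the optimal factor is $e$.

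## 1 Introduction

A probabilistic safety guarantee depends on the disturbance model behind it, and the designer usually has two options. One is to assume Gaussian noise and maximize the safety probability. This is exact, but it gives no evident guarantee when the model is wrong. The other is to use a certificate valid for a whole class of laws. This is robust, but the distance from the best achievable risk is unknown.

Fochesato, Wang, Papachristodoulou and Goulart [8] take the second route. For linear systems with sub-Gaussian disturbances, they co-design a quadratic control barrier function (CBF) and a linear feedback by semidefinite programming. Their simulations show that the certified risk is conservative. They give two reasons for nevertheless keeping quadratic barriers: richer barriers seem to require higher moments of the noise, and their design has no evident convex formulation.

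This raises a basic question. How much safety must be given up because the sub-Gaussian law is unknown, when all barriers and all nonlinear controllers are allowed? We show that under convex constraints the loss is bounded by universal constants. The Gaussian-optimal feedback already achieves this.

### 1.1 Related works

For a known law, the optimal safety probability is given by dynamic programming [1]; see [16] for recent computational work. Vinod and Oishi [20] prove that it is log-concave in the state for linear dynamics, convex constraints and log-concave noise. Ambiguity in the law leads to a dynamic game over measures [21].

Supermartingale barriers [5, 8, 15] avoid solving this game, as do set-erosion and tube methods for sub-Gaussian noise [2, 12]. To our knowledge, none of these designs is known to be within a factor of the best nonlinear controller that is independent of the dimension, the horizon and the safe set.

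Results that identify a worst-case law are closer in spirit. Barmish and Lagoa [3] justify the uniform law in static robustness analysis. Gaussian laws are worst-case in distributionally robust linear-quadratic control [18]. Convex value functions make hedging strategies robust to reduced volatility [7]. These arguments do not cover the exit probability of a nonlinear closed loop, whose set of safe disturbance sequences need not be convex.

In one dimension, convex-order domination by a variable with a log-concave tail gives a tail comparison with factor $e$ [14]; see [4] for scalar martingales. Van Handel [19], building on Talagrand [17], shows that sub-Gaussian vectors are dominated in the convex order by a multiple of a Gaussian. We use this theorem as a black box. The splitting into log-concave pieces behind Lemma 3.3 is in essence the entropy-maximizing martingale coupling used by Hua, Song and Tudose [10]. We include a short proof and claim no novelty for that device.

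### 1.2 Contributions and Outline

Section 2 states the problem. In Section 3 we first show that the normal quantile of the optimal Gaussian safety probability is a concave CBF. We then prove a one-step comparison inequality for concave barriers (Proposition 3.5) and deduce the main result (Theorem 3.6). Corollary 3.7 gives its minimax consequences. Section 4 contains the extensions, Section 5 shows that the constants and hypotheses cannot be substantially improved, and Section 6 concludes.

The results reduce a robust problem to a nominal one. We make no claim that the nominal dynamic program is cheap to solve.

### 1.3 Notation and Basic Preliminaries

We write $g$ for a standard Gaussian vector, $\gamma$ for its law, and $g'$ for an independent standard Gaussian scalar. The normal density, distribution function and tail are $\varphi$, $\Phi$ and $\Psi=1-\Phi$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. The Euclidean norm is $|\cdot|$.

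A function $h:\mathbb R^n\to[-\infty,+\infty]$ is *closed concave* if its hypograph $\{(x,s)\in\mathbb R^{n+1}:s\le h(x)\}$ is closed and convex. For integrable random vectors, $X\preceq Y$ denotes the *convex order*: $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f:\mathbb R^d\to\mathbb R$. A vector $X$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\theta^\top X}\le e^{\kappa^2|\theta|^2/2}$ for all $\theta$. In particular, it is centered.

Marginals and survival functions of log-concave densities are log-concave, by Prékopa's theorem. We use four further known results.

**Lemma 1.1 (Ville).** A nonnegative supermartingale satisfies $\Pr(\max_{t\le T}M_t\ge1)\le\mathbb EM_0$.

**Lemma 1.2 (Ehrhard [6]).** Let $K,K'$ be closed convex sets with $\gamma(K)\ge\Phi(a)$ and $\gamma(K')\ge\Phi(a')$, where $a,a'\in\mathbb R$. For $\lambda\in[0,1]$,
$$\gamma(\lambda K+(1-\lambda)K')\ge\Phi(\lambda a+(1-\lambda)a').$$

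**Lemma 1.3 (Grünbaum; see [13]).** If $Z$ has a log-concave density, every closed half-space containing $\mathbb EZ$ has probability at least $1/e$.

**Lemma 1.4 (van Handel [19]).** There is a universal constant $\kappa_0$ such that $X\preceq\kappa_0g$ for every $1$-sub-Gaussian vector $X$, in every dimension.

## 2 Problem setup

On a probability space with a filtration $(\mathcal F_t)$, consider
$$x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad t=0,\dots,T-1. \tag{1}$$
The initial state $x_0\in\mathbb R^n$ is deterministic, the input $u_t\in\mathcal U_t$ is $\mathcal F_t$-measurable, and $w_t\in\mathbb R^d$ is $\mathcal F_{t+1}$-measurable. No rank condition is imposed on $D_t$.

**Assumption 2.1 (Constraints).** The safe sets $\mathcal S_0,\dots,\mathcal S_T$ are compact and convex. Each input set $\mathcal U_t$ is nonempty and convex, and is either compact or a polyhedron, possibly the whole space.

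**Assumption 2.2 (Disturbance model).** For some $\sigma\in(0,1]$ and $r\ge0$, we have $w_t=v_t+\sigma\xi_t$, where almost surely:

1. $v_t$ is $\mathcal F_t$-measurable and $\sum_t|v_t|^2\le r^2$;
2. the conditional law of $\xi_t$ given $\mathcal F_t$ is $\preceq g$.

When $\sigma=1$ and $r=0$ we call the disturbance *dominated*. The bias $v_t$ and the law of $\xi_t$ may depend on the entire past and on $u_t$. The controller need not know either of them.

The following laws satisfy $X\preceq\kappa g$. The constant $\kappa$ can be absorbed in $D_t$.

| Law of $X$ | $\kappa$ |
|---|---|
| Centered Gaussian with covariance at most $I$ | $1$ |
| Centered, with a log-concave density relative to $\gamma$ [9] | $1$ |
| Independent centered coordinates in $[-1,1]$ | $\sqrt{\pi/2}$ |
| Symmetric and supported in the unit ball | $\sqrt{\pi/2}$ |
| Any $1$-sub-Gaussian law | $\kappa_0$ |

The third and fourth rows follow from Jensen's inequality and the identity $\operatorname{sign}g'=\sqrt{\pi/2}\,\mathbb E[g'\mid\operatorname{sign}g']$. In the third, each coordinate is dominated by a random sign. In the fourth, the law is a mixture of symmetric two-point laws.

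### 2.1 Safety description

The *risk* of a closed loop is its exit probability
$$\mathrm{Pr}_{\rm exit}=\Pr(x_t\notin\mathcal S_t\text{ for some }0\le t\le T).$$
A *controller* is any causal Borel function of the observed states, possibly nonlinear, dynamic and randomized.

For independent standard Gaussian $w_t$, set $V_T=\mathbb 1_{\mathcal S_T}$ and
$$Q_t(y)=\mathbb EV_{t+1}(y+D_tg),\qquad V_t(x)=\mathbb 1_{\mathcal S_t}(x)\sup_{u\in\mathcal U_t}Q_t(A_tx+B_tu). \tag{2}$$
The smallest Gaussian risk over all controllers is $\alpha^\star=1-V_0(x_0)$ [1].

### 2.2 Problem formulation

**Problem.** Find one barrier and one feedback whose risk, over all disturbances in Assumption 2.2, is bounded in terms of $\alpha^\star$, $\sigma$ and $r$ alone.

There are two obstacles. The admissible laws may be singular with respect to $\gamma$, so a change of measure gives no information. Also, a comparison that loses a constant factor at each step loses an exponential factor over the horizon.

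## 3 Gaussian barrier certificates and their robustness

All proofs are in the Appendix.

### 3.1 A concave barrier without conservatism

**Definition 3.1.** A *Gaussian barrier certificate* is a sequence of closed concave functions $b_0,\dots,b_T$, with $b_t=-\infty$ outside $\mathcal S_t$, such that for all $x$ and $t<T$ the set
$$\mathcal K_t(x)=\big\{u\in\mathcal U_t:\ \mathbb E\,\Phi\big(b_{t+1}(A_tx+B_tu+D_tg)\big)\ge\Phi(b_t(x))\big\} \tag{3}$$
is nonempty.

The disturbance enters this definition only through the matrices $D_tD_t^\top$. The next result shows that requiring concavity costs nothing. For Gaussian noise it strengthens the log-concavity theorem of [20].

**Theorem 3.2.** Under Assumption 2.1, the supremum in (2) is attained by a Borel feedback $\pi_t^\star$. The functions $b_t^\star=\Phi^{-1}\circ V_t$ form a Gaussian barrier certificate, for which $\pi_t^\star(x)\in\mathcal K_t(x)$. Every Gaussian barrier certificate satisfies $b_t\le b_t^\star$.

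Below, $\pi^\star$ denotes any Borel feedback that attains the supremum at every state.

### 3.2 A comparison inequality that can be iterated

The function $\Psi\circ b_t$ is not convex, so the convex order does not apply to it directly. We proceed in two steps. The first shows that a Jensen-type inequality needs to be checked only for log-concave laws.

**Lemma 3.3.** Let $F:\mathbb R^d\to[0,\infty)$ be lower semicontinuous and let $H:\mathbb R^d\to[0,\infty)$ be Borel. Suppose that $F(\mathbb EZ)\le\mathbb EH(Z)$ for every $Z$ with a log-concave density. If $Y$ has a log-concave density and $X\preceq Y$, then $\mathbb EF(X)\le\mathbb EH(Y)$.

The second shows that adding centered log-concave noise to a Gaussian cannot reduce its tail, once that tail is at most about $1/3$.

**Lemma 3.4.** If a scalar $W$ is centered and has a log-concave density, then $\mathbb E\Phi(W-m)\ge\Psi(m)$ for all $m\ge0.43$.

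Since $\Psi(0.43)>1/3$, the two lemmas combine as follows.

**Proposition 3.5.** If $h$ is closed concave and $X\preceq g$, then
$$\mathbb E\min\{1,\,3\Psi(h(X))\}\ \le\ \min\{1,\,3\,\mathbb E\Psi(h(g))\}. \tag{4}$$

The same map $p\mapsto\min\{1,3p\}$ appears on both sides of (4). The factor $3$ is therefore paid once, however many times the inequality is applied.

### 3.3 Main result

**Theorem 3.6.** Let Assumptions 2.1 and 2.2 hold, and let $(b_t)$ be a Gaussian barrier certificate. If $u_t\in\mathcal K_t(x_t)$ for all $t$, then
$$\mathrm{Pr}_{\rm exit}\le3\,\Psi\!\left(\frac{b_0(x_0)-r}{\sigma}\right). \tag{5}$$
In particular, $\pi^\star$ satisfies (5) with $b_0(x_0)=\Phi^{-1}(1-\alpha^\star)$.

The feedback $\pi^\star$ does not depend on $x_0$, $\sigma$, $r$ or the true law.

To state the consequences, let $\alpha_{\rm N}(\kappa)$ be the optimal risk for independent $w_t\sim\mathcal N(0,\kappa^2I)$. The *minimax risk* of a class of disturbances is the infimum over controllers of the worst risk in that class. Write $\alpha_{\rm dom}$ for the minimax risk of dominated disturbances. Write $\alpha_{\rm SG}(\kappa)$ for that of disturbances whose conditional laws given $\mathcal F_t$ are $\kappa$-sub-Gaussian.

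**Corollary 3.7.** Let Assumption 2.1 hold.

1. *Dominated disturbances.* We have $\alpha^\star\le\alpha_{\rm dom}\le3\alpha^\star$, and $\pi^\star$ guarantees the upper bound.
2. *Sub-Gaussian disturbances.* For every $\kappa>0$,
$$\alpha_{\rm N}(\kappa)\le\alpha_{\rm SG}(\kappa)\le3\alpha_{\rm N}(\kappa_0\kappa).$$
If $\alpha_{\rm N}(2\kappa_0\kappa)\le1/6$, then also $\alpha_{\rm SG}(\kappa)\le\alpha_{\rm N}(2\kappa_0\kappa)$. Each upper bound is guaranteed by the Gaussian-optimal feedback for the noise level appearing in it.
3. *Deterministic disturbances.* If $\alpha^\star<1/2$, then $\pi^\star$ keeps $x_t\in\mathcal S_t$ for all $t\le T$ and every sequence with $\sum_t|w_t|^2<\Phi^{-1}(1-\alpha^\star)^2$.

Part 2 also holds for the smaller class of i.i.d. $\kappa$-sub-Gaussian disturbances, because that class contains the Gaussian law. For a risk budget of at most $1/6$, the largest tolerable sub-Gaussian and Gaussian noise levels therefore differ by a factor of at most $2\kappa_0$. The designer needs a sub-Gaussian parameter, but no higher moments of the noise.

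## 4 Extensions

Assumption 2.1 remains in force throughout this section.

### 4.1 Safety filters

For $b^\star$, condition (3) admits only optimal inputs at safe states. To leave room for a nominal controller, fix tolerances $\delta_t\ge0$. Define $\mathcal K_t^\delta(x)$ by replacing $\Phi(b_t(x))$ in (3) with $\Phi(b_t(x))-\delta_t$.

**Proposition 4.1.** For any Gaussian barrier certificate, $\mathcal K_t^\delta(x)$ is nonempty, closed and convex, so projecting a nominal input onto it is a convex program. If $u_t\in\mathcal K_t^\delta(x_t)$ for all $t$ and the disturbance is dominated, then
$$\mathrm{Pr}_{\rm exit}\le3\Big(\Psi(b_0(x_0))+\sum_t\delta_t\Big).$$

### 4.2 Ambiguous means and covariances

Replace $D_tw_t$ in (1) by $\mu_t+D_t\xi_t$, where an adversary selects an $\mathcal F_t$-measurable pair $(\mu_t,D_t)$ from a nonempty set $\mathcal A_t$. The means can model persistent bounded disturbances. The covariances can range over a Gelbrich ball as in [8], although here $\xi_t$ must still be dominated. In (2), use
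$$Q_t(y)=\inf_{(\mu,D)\in\mathcal A_t}\mathbb EV_{t+1}(y+\mu+Dg).$$

**Proposition 4.2.** With this definition, $1-V_0(x_0)$ is the minimax risk when each $\xi_t$ is standard Gaussian and independent of $\mathcal F_t$. A maximizing Borel feedback exists, and its risk is at most $3(1-V_0(x_0))$ for every adversary and every dominated $(\xi_t)$.

### 4.3 Convex co-design of non-quadratic barriers

The search for a certificate becomes convex when its hypograph is the decision variable. Fix polytopes $P_1,\dots,P_k\subset\mathbb R^{n+1}$. For $c_t\in\mathbb R^{n+1}$ and $\theta_{t,i}\ge0$, let $b_t$ have hypograph
$$\mathcal H_t=c_t+\sum_i\theta_{t,i}P_i+\{0\}\times(-\infty,0].$$
Each choice $j$ of one vertex from every $P_i$ gives a point $(x_{t,j},s_{t,j})\in\mathcal H_t$ that is linear in $(c_t,\theta_t)$. Consider
$$
\begin{aligned}
\max\quad & s\\
\text{s.t.}\quad &(x_0,s)\in\mathcal H_0,\qquad x_{t,j}\in\mathcal S_t,\qquad u_{t,j}\in\mathcal U_t,\\
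&\Pr\big((A_tx_{t,j}+B_tu_{t,j}+D_tg,\ g')\in\mathcal H_{t+1}\big)\ge\Phi(s_{t,j}).
\end{aligned}\tag{6}
$$
The state constraints are imposed for $t\le T$, and the input and probability constraints for $t<T$.

**Proposition 4.3.** The feasible set of (6) is jointly convex in $(s,c,\theta,u)$. Every feasible point defines a Gaussian barrier certificate with $b_0(x_0)\ge s$. Wherever $b_t(x)>-\infty$, an input in $\mathcal K_t(x)$ is obtained by interpolating the $u_{t,j}$.

### 4.4 Affine controllers and log-concave nominal laws

For affine closed loops the constant improves, and the nominal law need not be Gaussian.

**Proposition 4.4.** If $Y$ has a log-concave density, $X\preceq Y$ and $K$ is closed and convex, then $\Pr(X\notin K)\le e\Pr(Y\notin K)$.

To apply this, let $X$ and $Y$ be the true and nominal disturbance sequences, including any measurement noise. Under an affine controller, the sequences that satisfy all constraints form a closed convex set. This includes linear dynamic output feedback. Any bound on the nominal risk, multiplied by $e$, then holds for every $X\preceq Y$.

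## 5 Examples

In all examples $x_0=0\in\mathcal S_0$.

**Example 1 (The factor is at least $e$).** Fix $\sigma$ and $r$. Take $T=1$ and the scalar system $x_1=r+\sigma\xi$, on which the input has no effect. Let $\xi=\mathbb E[g\mid\mathbb 1_{g>s}]$. Then $\xi\preceq g$, and $\xi$ equals $\lambda_s=\varphi(s)/\Psi(s)$ with probability $\Psi(s)$.

For $\mathcal S_1=[-R,\ r+\sigma\lambda_s-\eta]$ with $\eta>0$, the risk is at least $\Psi(s)$. As $R\to\infty$ and $\eta\to0$, the bound (5) for $b^\star$ tends to $3\Psi(\lambda_s)$. As $s\to\infty$, we have $\lambda_s=s+1/s+o(1/s)$ and hence $\Psi(s)/\Psi(\lambda_s)\to e$.

Thus the constant in (5) cannot be below $e$, for any $\sigma$ and $r$ and any controller. The constant in Proposition 4.4 is optimal.

**Example 2 (Sub-Gaussian laws require a change of scale).** Take $x_1=w_0\in\mathbb R^d$ and $\mathcal S_1=\{\|x\|_1\le cd\}$, where $\kappa\sqrt{2/\pi}<c<1$. By the law of large numbers, $\alpha_{\rm N}(\kappa)\to0$ as $d\to\infty$. A vector of independent signs is $1$-sub-Gaussian and exits surely. The factor on the noise level in Corollary 3.7(2) therefore cannot be below $\sqrt{\pi/2}$.

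**Example 3 (Small Gaussian risk is not enough).** Take $x_{t+1}=u_t+w_t$, $T=2$, $\mathcal S_t=[-R,R]$ and $\mathcal U_t=\mathbb R$. The optimal input is zero. At time $1$, add a smooth bump that is supported in $|x_1|\le\eta$ and equals $2R$ at the origin. The Gaussian risk rises by at most $\eta$. Yet the zero disturbance, which is dominated, now causes an exit. So condition (3) cannot be replaced by near-optimality of the Gaussian risk.

Convexity of the safe set is also needed. For the uncontrolled system $x_1=w_0$, removing $(-\eta,\eta)$ from $\mathcal S_1$ has the same effect.

## 6 Conclusions

For linear systems with convex constraints and full state feedback, one concave barrier is exact under Gaussian noise and within a factor of three of the minimax risk under dominated noise. It also gives a worst-case guarantee against disturbances of bounded energy. Designing for a Gaussian law enlarged by a universal constant covers all conditionally sub-Gaussian laws with a given parameter.

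The best constant in Theorem 3.6 lies in $[e,3]$, and we have not determined it. Nonlinear output feedback, and nonlinear controllers under other log-concave nominal laws, remain open.

## Appendix A: Proofs of Section 3

### A.1 Proof of Theorem 3.2

Let $b_{t+1}$ be any closed concave function equal to $-\infty$ outside $\mathcal S_{t+1}$. Put
$$K(y)=\{(z,s)\in\mathbb R^{d+1}:s\le b_{t+1}(y+D_tz)\},$$
$$Q(y)=\gamma(K(y))=\mathbb E\Phi(b_{t+1}(y+D_tg)).$$
The sets $K(y)$ are closed and convex, and
$$K(\lambda y+(1-\lambda)y')\supseteq\lambda K(y)+(1-\lambda)K(y').$$
By Lemma 1.2, the set
$$\Gamma_t=\{(y,a)\in\mathbb R^{n+1}:Q(y)\ge\Phi(a)\} \tag{7}$$
is convex. Fatou's lemma shows that $Q$ is upper semicontinuous, so $\Gamma_t$ is closed. Also, $Q(y)\to0$ as $|y|\to\infty$, because $\mathcal S_{t+1}$ is bounded.

We now argue by backward induction. The hypograph of $b_T^\star$ is $\mathcal S_T\times\mathbb R$. Suppose that $b_{t+1}^\star$ is closed concave, so that the above applies with $Q=Q_t$.

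The set $B_t\mathcal U_t$ is closed, and the positive superlevel sets of $Q_t$ are compact. The supremum in (2) is therefore attained. The set of maximizing pairs $(x,u)$ is Borel with nonempty closed sections, so it has a Borel selector $\pi_t^\star$ by the Arsenin–Kunugui theorem.

The hypograph of $b_t^\star$ is
$$\{(x,a):x\in\mathcal S_t,\ (A_tx+B_tu,a)\in\Gamma_t\text{ for some }u\in\mathcal U_t\},$$
which is convex. Along a convergent sequence $(x_k,a_k)$ in this set, $\Phi(a_k)$ is bounded away from zero. The corresponding points $A_tx_k+B_tu_k$ are thus bounded and have a convergent subsequence. Since $\Gamma_t$ and $B_t\mathcal U_t$ are closed, the hypograph is closed.

The inclusion $\pi_t^\star(x)\in\mathcal K_t(x)$ follows from (2). Finally, for any certificate, (3) gives $\Phi\circ b_t\le V_t$ by backward induction. ∎

### A.2 Proof of Lemma 3.3

First suppose that $X$ takes values $x_1,\dots,x_k$ with probabilities $p_j>0$. For $\zeta=(c_j,\theta_j)_{j\le k}$ with $c_j\in\mathbb R$ and $\theta_j\in\mathbb R^d$, define
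$$f(y)=\log\sum_je^{c_j+\theta_j^\top(y-x_j)},\qquad J(\zeta)=\mathbb Ef(Y)-\sum_jp_jc_j.$$
The function $f$ is convex and $f(x_j)\ge c_j$. Hence $X\preceq Y$ gives $J\ge0$.

The weights $q_j(y)=\exp(c_j+\theta_j^\top(y-x_j)-f(y))$ are positive and log-concave, and they sum to one. By dominated convergence, $J$ is continuously differentiable, with
$$\partial_{c_j}J=\mathbb Eq_j(Y)-p_j,\qquad\nabla_{\theta_j}J=\mathbb E[q_j(Y)(Y-x_j)].$$

For $\eta>0$, let $\zeta_\eta$ minimize $J(\zeta)+\eta|\zeta|^2$. Then $\eta|\zeta_\eta|^2\le J(0)$, so $|\nabla J(\zeta_\eta)|=2\eta|\zeta_\eta|\to0$ as $\eta\to0$. For the weights at $\zeta_\eta$, this means
$$p_j^\eta:=\mathbb Eq_j(Y)\to p_j,\qquad x_j^\eta:=\mathbb E[q_j(Y)Y]/p_j^\eta\to x_j.$$
Multiplying the density of $Y$ by $q_j/p_j^\eta$ gives a log-concave density with mean $x_j^\eta$. By the hypothesis,
$$\mathbb EH(Y)=\sum_j\mathbb E[q_j(Y)H(Y)]\ge\sum_jp_j^\eta F(x_j^\eta).$$
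Letting $\eta\to0$ and using lower semicontinuity proves the finite case.

For general $X$, take increasing finite $\sigma$-fields $\mathcal G_k$ that generate the $\sigma$-field of $X$. Then $X_k=\mathbb E[X\mid\mathcal G_k]\preceq Y$ and $X_k\to X$ almost surely. Lower semicontinuity and Fatou's lemma give
$$\mathbb EF(X)\le\liminf_k\mathbb EF(X_k)\le\mathbb EH(Y).\qquad∎$$

### A.3 Proof of Lemma 3.4

Let $E$ be exponential with mean one, and put $W_s=s(E-1)$. The function $\psi(w)=\Phi(w-m)$ is convex on $(-\infty,m]$ and concave on $[m,\infty)$.

*Step 1: reduction to $W_s$.* If $W\le m$ almost surely, Jensen's inequality proves the claim. Otherwise choose $s>0$ such that
$$\mathbb E(W_s-m)_+=se^{-1-m/s}=\mathbb E(W-m)_+.$$
Let $S$ and $S_s(w)=\min\{1,e^{-1-w/s}\}$ be the survival functions of $W$ and $W_s$, and set $\Delta(w)=\int_w^\infty(S-S_s)$. Since the means are equal, $\Delta(-\infty)=\Delta(m)=\Delta(+\infty)=0$.

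We have $S\le S_s$ on $(-\infty,-s]$, and $\log S-\log S_s$ is concave on $[-s,\infty)$. So $\{S>S_s\}$ is an interval $(w_1,w_2)$. If it is empty, equality of the means forces $S=S_s$, and the reduction is complete. If it is nonempty, the concave function is positive somewhere and cannot vanish on a subinterval of $[-s,\infty)$.

The function $\Delta$ is nondecreasing to the left of $w_1$, decreasing on $(w_1,w_2)$, and nondecreasing to the right of $w_2$. If $m\le w_1$, then $S=S_s$ on $[-s,m]$. If $m\ge w_2$, then $S=S_s$ on $[m,\infty)$. Both cases have just been excluded, so $w_1<m<w_2$.

It follows that $\Delta\ge0$ to the left of $m$ and $\Delta\le0$ to the right. Integration by parts gives
$$\mathbb E\psi(W)-\mathbb E\psi(W_s)=\int\psi'\,(S-S_s)=\int\psi''\Delta\ge0.$$
It remains to prove that $L(s)\ge L(0)=\Psi(m)$, where
$$L(s)=\mathbb E\psi(W_s)=\mathbb E\min\{1,e^{(g'-m)/s-1}\}.$$

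*Step 2: reduction to $m=0.43$.* Put $k(u)=\min\{1,e^{u-1}\}-\mathbb 1_{u>0}$. Then
$$\frac{L(s)-\Psi(m)}{\varphi(m)}=\int k(x/s)\,e^{-mx-x^2/2}\,dx.$$
Since $u\,k(u)\le0$ for all $u$, the right side is nondecreasing in $m$. We may therefore fix $m=0.43$, for which $\Psi(m)<0.3336$.

*Step 3: the range $s\le8/5$.* Write
$$\tau=1/s,\qquad z=m+s-\tau,\qquad P(\tau)=e^{\tau^2/2-m\tau-1}.$$
Direct integration gives
$$L(s)=\Psi(m+s)+P(\tau)\Phi(z). \tag{8}$$
Let $\ell=\varphi/\Phi$. Using $P(\tau)\varphi(z)=\varphi(m+s)$, we obtain
$$L'(s)=\tau^2P(\tau)\Phi(z)\,\omega(s),\qquad\omega(s)=\ell(z)+m-\tau.$$
At a zero of $\omega$ we have $\ell(z)=\tau-m$ and $z+\ell(z)=s$. Since $\ell'(z)=-\ell(z)(z+\ell(z))$, at such a zero
$$\omega'(s)=-(1-ms)(1+\tau^2)+\tau^2=m(s+1/s)-1. \tag{9}$$
Let $s_1<1$ be the smaller root of the last expression. That expression is positive on $(0,s_1)$. It is negative on $(s_1,8/5]$, because $0.43\cdot2.225<1$.

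From $L(s)=\mathbb E\Phi(s(E-1)-m)$ we get $L'(0)=0$ and $L''(0)=m\varphi(m)>0$. Thus $\omega>0$ for small $s$. At a first zero of $\omega$ we would have $\omega'\le0$, so (9) excludes zeros in $(0,s_1)$. Hence $L$ increases on $[0,s_1]$.

In $(s_1,8/5)$, (9) shows that every critical point of $L$ is a strict local maximum. Therefore $L\ge\min\{L(0),L(8/5)\}$ on $[0,8/5]$.

*Step 4: the range $s\ge8/5$.* Formula (8) gives
$$L(2)=\Psi(2.43)+e^{-1.09}\,\Phi(1.93)>0.3347,$$
$$L(8/5)=\Psi(2.03)+e^{-1.0734375}\,\Phi(1.405)>0.3356.$$
Write $L(1/\tau)=P(\tau)-N(\tau)$, where $N(\tau)=\mathbb E(e^{\tau(g'-m)-1}-1)_+$ is convex and nondecreasing for $\tau\ge0$.

We have $P\ge e^{-1-m^2/2}>0.3353$ and $N(1/2)=e^{-1.09}-L(2)<0.0016$. Hence $L(1/\tau)>0.3337$ for $0<\tau\le1/2$.

On $[1/2,5/8]$, we have $P''=(1+(\tau-m)^2)P<0.36$, and $-N$ is concave. So $P-N$ lies at most $0.36\,(1/8)^2/8<0.0008$ below its chord. Hence $L(1/\tau)>0.3339$ on this interval.

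Both bounds exceed $\Psi(m)$. Together with Step 3, this proves the lemma. ∎

### A.4 Proof of Proposition 3.5

Set $F=\min\{1,3\Psi\circ h\}$, which is lower semicontinuous, and $H=3\Psi\circ h$. We verify the hypothesis of Lemma 3.3.

Let $Z$ have a log-concave density and mean $\bar z$. The hypothesis is trivial if $h(\bar z)=+\infty$ or $h\equiv-\infty$. Otherwise take a real number $m>\max\{h(\bar z),0.43\}$. Separating $(\bar z,m)$ from the hypograph gives a vector $p$ and a scalar $c\ge0$ such that
$$p^\top z+cs<p^\top\bar z+cm\qquad\text{whenever }s\le h(z).$$

If $c>0$, then $h(Z)\le m-W$, where $W=p^\top(Z-\bar z)/c$ is zero or is centered with a log-concave density. Lemma 3.4 gives $\mathbb E\Psi(h(Z))\ge\Psi(m)$.

If $c=0$, then $h=-\infty$ on the half-space $\{p^\top z\ge p^\top\bar z\}$. Lemma 1.3 gives $\mathbb E\Psi(h(Z))\ge1/e>\Psi(m)$.

Let $m$ decrease to $\max\{h(\bar z),0.43\}$. Since $\Psi(0.43)>1/3$, we obtain $\mathbb EH(Z)\ge F(\bar z)$. Lemma 3.3 with $Y=g$, together with $F\le1$, proves (4). ∎

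### A.5 Proof of Theorem 3.6

We first record a Gaussian estimate whose dilation part is classical (cf. [11]). Let $K$ be closed and convex with $\gamma(K)\ge\Phi(a)$, where $0<a<\infty$. Then, for $\sigma\in(0,1]$ and every vector $c$,
$$\Pr(\sigma g+c\in K)\ge\Phi\big((a-|c|)/\sigma\big). \tag{10}$$

To prove it, we may assume that $K$ is not the whole space. The set $K$ contains the open ball of radius $a$ about the origin, since otherwise it would lie in a half-space of measure below $\Phi(a)$. The function $f(\lambda)=\Phi^{-1}(\gamma(\lambda K))$ is finite on $(0,\infty)$, and it is concave by Lemma 1.2.

Since $\Pr(|g|\ge R)=e^{-(1+o(1))R^2/2}$ as $R\to\infty$, we have $\liminf_{\lambda\to\infty}f(\lambda)/\lambda\ge a$. Every chord of $f$ therefore has slope at least $a$, and so $f(1/\sigma)\ge a/\sigma$. By the Neyman–Pearson lemma, translating a set by $-c/\sigma$ lowers $\Phi^{-1}\circ\gamma$ by at most $|c|/\sigma$. This proves (10).

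Now define the remaining bias budget and a candidate supermartingale:
$$\rho_t=\Big(r^2-\sum_{i<t}|v_i|^2\Big)^{1/2},\qquad M_t=\min\Big\{1,\ 3\Psi\Big(\frac{b_t(x_t)-\rho_t}{\sigma}\Big)\Big\}.$$
We claim that $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t$. Condition on $\mathcal F_t$, which fixes $y=A_tx_t+B_tu_t$, $v_t$ and $\rho_{t+1}$. If $b_t(x_t)\le0$, then $M_t=1$ and the claim is trivial.

Otherwise take a real number $a$ with $0<a\le b_t(x_t)$. By (3), the set $K(y)$ of Section A.1 has Gaussian measure at least $\Phi(a)$. The function
$$h(z)=\big[b_{t+1}(y+D_t(v_t+\sigma z))-\rho_{t+1}\big]/\sigma$$
is closed concave, and $M_{t+1}=\min\{1,3\Psi(h(\xi_t))\}$. Since $|(v_t,\rho_{t+1})|=\rho_t$, inequality (10) in $\mathbb R^{d+1}$ gives
$$\mathbb E\Phi(h(g))=\Pr\big(\sigma(g,g')+(v_t,\rho_{t+1})\in K(y)\big)\ge\Phi\big((a-\rho_t)/\sigma\big).$$
Applying Proposition 3.5 to the conditional law of $\xi_t$, we obtain
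$$\mathbb E[M_{t+1}\mid\mathcal F_t]\le\min\{1,\ 3\Psi((a-\rho_t)/\sigma)\}.$$
Letting $a$ increase to $b_t(x_t)$ proves the claim.

If $x_t\notin\mathcal S_t$, then $b_t(x_t)=-\infty$ and $M_t=1$. Lemma 1.1 therefore gives $\mathrm{Pr}_{\rm exit}\le M_0$, which implies (5). The statement about $\pi^\star$ follows from Theorem 3.2. ∎

### A.6 Proof of Corollary 3.7

The lower bounds hold because the Gaussian law belongs to each class. The upper bound in part 1 is (5) with $\sigma=1$ and $r=0$.

For part 2, Lemma 1.4 shows that $w_t/(\kappa_0\kappa)$ is dominated. Part 1, with $D_t$ replaced by $\kappa_0\kappa D_t$, gives the first upper bound.

For the second, design with $2\kappa_0\kappa D_t$ and use (5) with $\sigma=1/2$. Put $b=\Phi^{-1}(1-\alpha_{\rm N}(2\kappa_0\kappa))$, so that $b>0.96$. The risk is at most
$$3\Psi(2b)\le3e^{-3b^2/2}\,\Psi(b)\le\Psi(b).$$

For part 3, fix the disturbance sequence and take $v_t=w_t$, $\xi_t=0$ and $r^2=\sum_t|w_t|^2$. Then (5) holds for every $\sigma\in(0,1]$, and its right side tends to zero as $\sigma\to0$. ∎

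## Appendix B: Proofs of Section 4

### B.1 Proof of Proposition 4.1

The set $\mathcal K_t^\delta(x)$ contains $\mathcal K_t(x)$, so it is nonempty. It is closed and convex because, by (7), every superlevel set of $Q$ is closed and convex.

Let $M_t=\min\{1,3\Psi(b_t(x_t))\}$. Proposition 3.5 gives $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t+3\delta_t$. Hence $M_t+3\sum_{i\ge t}\delta_i$ is a nonnegative supermartingale that is at least one at any exit. Lemma 1.1 completes the proof. ∎

### B.2 Proof of Proposition 4.2

The set (7) is now the intersection of the corresponding sets for the pairs in $\mathcal A_t$, so it is closed and convex. The function $Q_t$ is still upper semicontinuous and vanishes at infinity. The induction in Section A.1 therefore applies unchanged. In Section A.5, conditioning on $\mathcal F_t$ fixes $(\mu_t,D_t)$, and the same argument gives the bound $3(1-V_0(x_0))$.

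It remains to identify the Gaussian minimax risk. Let $Z_t$ equal $V_t(x_t)$ if no exit has occurred before time $t$, and zero otherwise. Under the maximizing feedback, $Z_t$ is a submartingale against every adversary. The safety probability $\mathbb EZ_T$ is thus at least $V_0(x_0)$.

Conversely, $\mathbb EV_{t+1}(y+\mu+Dg)$ is upper semicontinuous in $(\mu,D)$. Its infimum is therefore unchanged on a countable dense subset of $\mathcal A_t$, from which the adversary can measurably select an $\eta$-minimizer. Against any controller, this gives $\mathbb EZ_T\le V_0(x_0)+T\eta$. Let $\eta\to0$. ∎

### B.3 Proof of Proposition 4.3

A convex combination of parameters produces the same Minkowski combination of the sets $\mathcal H_t$ and of the points $(x_{t,j},s_{t,j})$. The first three constraints in (6) are therefore convex.

In the last constraint, the set of admissible $(g,g')$ for the combined parameters contains the Minkowski combination of the two original sets. Lemma 1.2 shows that this constraint is convex as well.

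Now take a feasible point and a state $x$ with $b_t(x)>-\infty$. The point $(x,b_t(x))$ is a convex combination of the points $(x_{t,j},s_{t,j})$. Let $u$ be the same combination of the $u_{t,j}$. Each $(A_tx_{t,j}+B_tu_{t,j},s_{t,j})$ lies in the convex set (7), so $u\in\mathcal K_t(x)$.

If $b_t(x)=-\infty$, then $\mathcal K_t(x)=\mathcal U_t$. Finally, $b_t=-\infty$ outside $\mathcal S_t$, because $\mathcal S_t$ is convex and contains every $x_{t,j}$. ∎

### B.4 Proof of Proposition 4.4

Let $F=\mathbb 1_{K^c}$, which is lower semicontinuous, and let $H=e\,\mathbb 1_{K^c}$. Suppose that $Z$ has a log-concave density and $\mathbb EZ\notin K$. Then some closed half-space contains $\mathbb EZ$ and misses $K$. Lemma 1.3 gives $\mathbb EH(Z)\ge1=F(\mathbb EZ)$. If $\mathbb EZ\in K$, the inequality $\mathbb EH(Z)\ge F(\mathbb EZ)$ is trivial. Lemma 3.3 completes the proof. ∎
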